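# A Short Proof of Stable Finite-State Encoding in Sigmoid Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Omlin and Giles showed that a deterministic finite-state automaton (DFA) with $n$ states has a stable encoding in a sparse second-order recurrent network of $n+1$ sigmoid neurons. Their theorem has one condition on the low signals and one on the high signals. We prove it by an induction in which the high signals need no estimate: when no weight is negative, a signal above $1/2$ stays above $1/2$. The induction uses only that the discriminant is positive, increasing and fixes $1/2$. The second condition drops out, and the first is sharp for the network we use, at every indegree of two or more. We also treat the original network with its negative weights. The printed condition for correct string classification is insufficient for that network, and we show that it suffices once some output weights are deleted.

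## 1 INTRODUCTION

Networks of threshold neurons can simulate any DFA [Minsky, 1967, Alon et al., 1991]. With sigmoid neurons each step introduces an error, and one must show that the errors do not accumulate. This was done through a fixed point analysis in [Omlin and Giles, 1996a, Omlin and Giles, 1996b]. Shorter arguments prescribe a range of low values and a range of high values, and show that large weights preserve both [Šíma, 1997, Carrasco et al., 1999, Carrasco et al., 2000]. The same idea appears in [Stogin et al., 2020, Mali et al., 2023]. The closest work, and the simplest quantitative treatment we know, is [Carrasco et al., 2000].

We take the induction on preserved ranges from these papers and remove the estimate for the high range. What remains proves the theorem of [Omlin and Giles, 1996a] for every weight strength that it allows. The whole proof is in section 3.2, and it does not depend on the later sections.

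## 2 ENCODING DFA DYNAMICS

### 2.1 Finite State Automata

Let $M$ be a DFA with states $q_1,\dots,q_n$, input symbols $a_1,\dots,a_m$, start state $q_1$, accepting set $F$, transition function $\delta$ and language $L(M)$. We write

$$P_{ik}=\{j:\delta(q_j,a_k)=q_i\}\quad(1\le i\le n),\qquad P_{0k}=\{j:\delta(q_j,a_k)\in F\}.$$

The *indegree* of $M$ is $D=\max\{|P_{ik}|: 1\le i\le n,\ 1\le k\le m\}$, so $1\le D\le n$.

### 2.2 Recurrent Network

The network has state neurons $S_0,\dots,S_n$, one-hot inputs on $m$ input neurons, and second-order weights $W_{ijk}$. Every bias is $-H/2$, where $H>0$ is the weight strength. Reading $a_k$ causes the update

$$S_i^{t+1}=h\Big(\sum_j \frac{W_{ijk}}{H}\,S_j^t\Big),\qquad h(x)=\frac1{1+e^{H(1/2-x)}}. \tag{1}$$

We call the argument of $h$ the *net input*. The function $h$ is strictly increasing, takes values in $(0,1)$, and satisfies $h(1/2)=1/2$.

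Initially $S_1^0=1$ and $S_2^0=\dots=S_n^0=0$. The output neuron $S_0$ starts at $1$ if $q_1\in F$ and at $0$ otherwise. A string is accepted when $S_0>1/2$ at its end, so the empty string is always classified correctly.

When $M$ is in state $q_c$, we call $S_c$ the *current* neuron and the other neurons among $S_1,\dots,S_n$ *idle*.

### 2.3 Encoding Algorithm

Set $W_{ijk}=H$ for $j\in P_{ik}$, $0\le i\le n$, and set all other weights to zero. In the resulting network $N$, equation (1) becomes

$$S_i^{t+1}=h\Big(\sum_{j\in P_{ik}}S_j^t\Big)\qquad(0\le i\le n). \tag{2}$$

Each pair $(j,k)$ contributes at most two weights. Thus $N$ has at most $2mn$ nonzero weights, and each state neuron has fan-out at most $2m$.

This is the network of Omlin and Giles with its negative weights omitted. We do not claim the encoding as new: as we recall, it is among those of [Carrasco et al., 2000].

## 3 ANALYSIS

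### 3.1 Fixed Point Conditions

We first state what is to be proved. Numbering and constants refer to the preprint of [Omlin and Giles, 1996a].

**Definition 3.1.1** *A network is* stable *if, for every input string and at every time, the current neuron is above $1/2$ and every idle neuron is below $1/2$.*

The hypotheses involve the following sequences. They are equations (14) and (15) of that paper, with $D$ residual inputs as in its equation (16):

$$u_0=0,\quad u_{t+1}=h(Du_t),\qquad v_0=1,\quad v_{t+1}=h(v_t-u_t).$$

Since $h$ is increasing with values in $(0,1)$, the first sequence increases and the second decreases. Their limits $\phi^-,\phi^+\in(0,1)$ satisfy

$$\phi^-=h(D\phi^-),\qquad \phi^+=h(\phi^+-\phi^-). \tag{3}$$

The conditions of Omlin and Giles are

$$\text{(A)}\ \ D\phi^-<\tfrac12\big(1+\tfrac1H\big),\qquad \text{(B)}\ \ \phi^+>\tfrac14\big(3+\tfrac1H\big),\qquad \text{(C)}\ \ n\phi^-<\tfrac12\big(1+\tfrac1H\big).$$

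Condition (A) is their bound on $n$ after substituting $\rho=D/n$.

Their Theorem 3.3.1 assumes $H>4$, (A) and (B). It asserts that a stable network can be constructed with $n+1$ state neurons, $m$ input neurons, biases $-H/2$, at most $3mn$ nonzero weights, all equal to $\pm H$, and fan-out at most $3m$.

Their Corollary 3.3.1 asserts that the network accepts $L(M)$ under (B) and (C). Its proof, however, ends with the stronger requirement $\phi^-<1/(2n)$. We return to this difference in section 4.2.

### 3.2 Network Stability

**Lemma 3.2.1** *Let $\varepsilon>0$ satisfy $h(D\varepsilon)\le\varepsilon$. In $N$, the current neuron is always above $1/2$ and every idle neuron is always below $\varepsilon$.*

Proof: This holds at time $0$. Suppose it holds at time $t$, and let $M$ move from $q_c$ to $q_d$.

For $i=d$, the sum in (2) has nonnegative terms, one of which is $S_c^t>1/2$. Hence
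$$S_d^{t+1}>h(1/2)=1/2.$$
For every other $i\ge1$, the sum has at most $D$ terms, all of them idle. Hence
$$S_i^{t+1}<h(D\varepsilon)\le\varepsilon.\qquad\square$$

**Theorem 3.2.1** *If $H>4$ and (A) holds, then $N$ is stable. It has $n+1$ state neurons, $m$ input neurons, biases $-H/2$, at most $2mn$ nonzero weights, all equal to $H$, and fan-out at most $2m$.*

Proof: If $D=1$, apply the lemma with $\varepsilon=1/2$. If $D\ge2$, apply it with $\varepsilon=\phi^-$, which is below $1/2$ by (A). The counts are those of section 2.3. $\square$

This contains the theorem of Omlin and Giles and does not use (B). The output neuron is handled like any other neuron.

**Corollary 3.2.1** *If some $\varepsilon>0$ satisfies $h(D\varepsilon)\le\varepsilon$ and $(n-1)\varepsilon\le1/2$, then $N$ accepts exactly $L(M)$. This is the case if $\phi^-<1/(2n)$, and also if $H\ge4\ln(8n)$.*

Proof: Suppose the last transition enters $F$. Then the sum in (2) for $i=0$ contains the current neuron, so the output exceeds $1/2$. Otherwise the sum has at most $n-1$ terms, all idle, so the output is at most $h((n-1)\varepsilon)\le1/2$.

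For the two special cases take $\varepsilon=\phi^-$ and $\varepsilon=1/(8n)$, respectively. In the second case,

$$h(D\varepsilon)\le h(2n\varepsilon)=h(1/4)<e^{-H/4}\le\varepsilon. \tag{4}$$

$\square$

### 3.3 Discussion

The proof in [Omlin and Giles, 1996a] uses four lemmas on fixed points, six equations for neuron state changes, and two lemmas on coupled iterations.

The later proofs avoid this apparatus by choosing a low level and a high level. They bound the worst net input on each side, and then find weights for which the sigmoid restores both levels. In [Stogin et al., 2020] the levels are $\varepsilon$ and $1-\varepsilon$, the two sides are related by the symmetry of the sigmoid, and $H$ is taken sufficiently large.

Lemma 3.2.1 puts the high level at the decision threshold $1/2$. There the requirement on high signals becomes the identity $h(1/2)=1/2$, which holds for every $H$. One level and one inequality remain, and the number $\phi^-$ in the hypothesis already solves that inequality. No upper fixed point, symmetry, derivative or limit $H\to\infty$ is needed. This is a simplification within the known method, whose proofs were already short.

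In particular, the argument does not rely on saturation. Take $D=1$ and $H<4$. Then $h$ is a contraction, and $S_1,\dots,S_n$ all tend to $1/2$, so no two separated ranges of values are preserved. The lemma with $\varepsilon=1/2$ still shows that $N$ is stable.

## 4 INHIBITORY WEIGHTS

The theorem asks only for the existence of a network, but one may want the result for the original encoding too. That network, $N^\pm$, is obtained from $N$ by adding, for $1\le j\le n$, the inhibitory weights

$$W_{jjk}=-H\ \text{ if } j\notin P_{jk},\qquad W_{0jk}=-H\ \text{ if } j\notin P_{0k}.$$

An *extension* of $N$ is a network obtained by adding any subset of these weights. It has at most $3mn$ nonzero weights and fan-out at most $3m$.

### 4.1 The Original Network

Self-inhibition is what makes a second level necessary. The following induction is the usual one with two levels, which Omlin and Giles indicate for their Lemmas 3.2.1 and 3.2.2.

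**Theorem 4.1.1** *In every extension of $N$, the current neuron is always at least $\phi^+$ and every idle neuron is always below $\phi^-$. If (B) holds, the extension is stable.*

Proof: The bounds hold at time $0$. Suppose they hold at time $t$, and let $M$ move from $q_c$ to $q_d$ on $a_k$. Inhibition only lowers net inputs. So every $S_i$ with $i\ne 0,d$ has net input below $D\phi^-$, as in Lemma 3.2.1.

The only neuron that can inhibit $S_d$ is $S_d$ itself. This requires $\delta(q_d,a_k)\ne q_d$, so $d\ne c$ and $S_d$ is idle at time $t$. The net input of $S_d$ is therefore at least $\phi^+-\phi^-$. Now (3) gives both bounds at time $t+1$.

Under (B) we have $h(\phi^+-\phi^-)=\phi^+>1/2$. Hence $\phi^-<\phi^+-1/2<1/2$. $\square$

**Corollary 4.1.1** *Let $r=\max(D,2)$. If $0<\varepsilon<1/(2n)$ and $h(r\varepsilon)\le\varepsilon$, then $N^\pm$ is stable and accepts exactly $L(M)$. Such an $\varepsilon$ exists if $D\ge2$ and $\phi^-<1/(2n)$, and also if $H\ge4\ln(8n)$.*

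Proof: We have $h(D\varepsilon)\le\varepsilon$ and $h(1-2\varepsilon)=1-h(2\varepsilon)\ge1-\varepsilon$. Induction gives $u_t\le\varepsilon$ and $v_t\ge1-\varepsilon$, so

$$\phi^-\le\varepsilon,\qquad\phi^+\ge1-\varepsilon. \tag{5}$$

By Theorem 4.1.1, the current neuron is within $\varepsilon$ of $1$ and the idle neurons are within $\varepsilon$ of $0$. This gives stability. It also puts the net input of $S_0$ within $n\varepsilon<1/2$ of $+1$ when the transition enters $F$, and within $n\varepsilon$ of $-1$ otherwise. Thus every string is classified correctly.

For the special cases take $\varepsilon=\phi^-$, or take $\varepsilon=1/(8n)$ and use (4). $\square$

### 4.2 The Constant in the Classification Condition

Conditions (B) and (C) do not imply that $N^\pm$ accepts $L(M)$. Let $n=52$ and $F=\{q_1\}$. Let $a_1$ fix every state and let $a_2$ permute the states cyclically, so that $D=1$. Choose $H=(\ln 99)/0.49$, which lies between $9$ and $10$.

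Then $h(0.01)=0.01$, so $\phi^-\le 0.01$. Since $h$ is strictly convex on $[0,1/2]$, its only fixed points there are $0.01$ and $1/2$. Hence $\phi^-=0.01$, and (C) holds because $0.52<0.55$. Moreover $h(0.89)>1/(1+e^{-3})>0.9$, so $v_t\ge0.9$ for all $t$, and (B) holds.

After $t$ copies of $a_1$, each of the $51$ idle neurons equals $u_t$. On one more $a_1$, the net input of $S_0$ is at most $1-51u_t$, which tends to $0.49$. Thus $N^\pm$ rejects all sufficiently long strings of $a_1$'s, although $M$ accepts them.

The printed conditions do suffice after a small change to the output weights.

**Corollary 4.2.1** *Assume $H>4$, (B) and (C). Delete from $N^\pm$ the inhibitory output weights of every symbol $a_k$ with $|P_{0k}|\phi^-\le1/2$. The resulting network is stable and accepts exactly $L(M)$.*

Proof: By Theorem 4.1.1 and (B), the network is stable, the current neuron exceeds $3/4$, and the idle neurons are below $\phi^-$. By (C), $n\phi^-<5/8$. Let $a_k$ be the last symbol read.

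If $|P_{0k}|\phi^-\le1/2$, then $S_0$ obeys (2). Its net input exceeds $3/4$ when the transition enters $F$, and is at most $1/2$ otherwise.

If $|P_{0k}|\phi^->1/2$, then $(n-|P_{0k}|)\phi^-<1/8$. The net input exceeds $3/4-1/8>1/2$ when the transition enters $F$, and is below $5/8-3/4<0$ otherwise. $\square$

## 5 SCALING ISSUES

### 5.1 Weight Strength

The conditions can be met for every DFA. If $H\ge4\ln(8n)$, then (5) gives $\phi^-\le1/(8n)$ and $\phi^+\ge7/8$, which imply (A), (B) and (C). For the stability of $N$ alone, $H\ge4\ln(4D)$ suffices whatever the number of states: take $\varepsilon=1/(4D)$ in Lemma 3.2.1. The roughly logarithmic growth of $H$ with $n$ has been noted before [Forcada, 2002].

### 5.2 Worst Case DFAs

The one condition retained in Theorem 3.2.1 cannot be weakened in terms of $D$ and $H$ when $D\ge2$.

**Theorem 5.2.1** *Let $D\ge2$ and $H>4$. If (A) fails, there is a DFA of indegree $D$ for which $N$ is not stable.*

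Proof: We have $D\phi^->1/2$, so $\phi^-=h(D\phi^-)>1/2$. Thus $u_T>1/2$ for some $T$.

Take as states a start state $q_1$ and the vertices of a complete $D$-ary tree of height $T$. Let $a_1$ send $q_1$ and the root to $q_1$, and every other vertex to its parent. Let $a_2$ permute all states cyclically, so that all are reachable. This DFA has indegree $D$.

On a string of $a_1$'s it stays in $q_1$. By (2) and induction, the neuron of every vertex of height at least $t$ equals $u_t$ at time $t$. At time $T$ the neuron of the root is therefore idle and above $1/2$. $\square$

## 6 CONCLUSION

The stability theorem of Omlin and Giles follows from two facts. A sum of nonnegative signals exceeds $1/2$ if one of its terms does, and a sum of at most $D$ signals below $\varepsilon$ is below $D\varepsilon$. Their analysis of high signals is needed for stability only because of the inhibitory weights, and the theorem holds without those weights.

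## References

[Alon et al., 1991] Alon, N., Dewdney, A., and Ott, T. (1991). Efficient simulation of finite automata by neural nets. *Journal of the ACM*, 38(2):495–514.

[Carrasco et al., 1999] Carrasco, R., Oncina, J., and Forcada, M. (1999). Efficient encodings of finite automata in discrete-time recurrent neural networks. In *Proceedings of the International Conference on Artificial Neural Networks*.

[Carrasco et al., 2000] Carrasco, R., Forcada, M., Valdés-Muñoz, M., and Ñeco, R. (2000). Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. *Neural Computation*, 12(9):2129–2174.

[Forcada, 2002] Forcada, M. (2002). *Neural Networks: Automata and Formal Models of Computation*. Online manuscript, www.dlsi.ua.es/~mlf/nnafmc/.

[Mali et al., 2023] Mali, A., Ororbia, A., Kifer, D., and Giles, C. (2023). On the computational complexity and formal hierarchy of second order recurrent neural networks. arXiv:2309.14691.

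[Minsky, 1967] Minsky, M. (1967). *Computation: Finite and Infinite Machines*, chapter 3. Prentice-Hall.

[Omlin and Giles, 1996a] Omlin, C. and Giles, C. (1996). Stable encoding of large finite-state automata in recurrent neural networks with sigmoid discriminants. *Neural Computation*, 8(4):675–696.

[Omlin and Giles, 1996b] Omlin, C. and Giles, C. (1996). Constructing deterministic finite-state automata in recurrent neural networks. *Journal of the ACM*, 43(6):937–972.

[Šíma, 1997] Šíma, J. (1997). Analog stable simulation of discrete neural networks. *Neural Network World*, 7:679–686.

[Stogin et al., 2020] Stogin, J., Mali, A., and Giles, C. (2020). A provably stable neural network Turing machine. arXiv:2006.03651.
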